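# AdaGrad under Anisotropic Smoothness and Affine Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Pan and Zhang (2024) proved a convergence rate for diagonal AdaGrad under anisotropic $(\mathbf L_0,\mathbf L_1)$-smoothness and bounded variance, and left gradient-dependent noise open. We extend their theorem to affine variance with an arbitrarily large multiplicative constant. The extension introduces no dimension factor and depends only logarithmically on the inverse stabilizer. It bounds the second moment of the average squared gradient, whereas their theorem bounds the moment of order $1/2$. Lower bounds show that the dependence on the multiplicative noise, the range of step sizes and the moment order are sharp. We also treat curvature and noise that depend on the whole gradient. Under the standard $(L_0,L_1)$-smoothness condition, the worst-case rate with a small fixed step size $\eta$ turns out to be $T^{-1/2+\Theta(\eta^2)}$. A logarithmically smaller step size restores $\tilde{\mathcal O}(T^{-1/2})$.

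## 1 Introduction

Consider the nonconvex stochastic optimization problem
$$\min_{\mathbf w\in\mathbb R^d} f(\mathbf w)=\mathbb E_\xi[f(\mathbf w;\xi)].$$
AdaGrad (Duchi et al., 2011; Streeter and McMahan, 2010) takes the steps $\mathbf w_{t+1}=\mathbf w_t-\eta\boldsymbol\Lambda_t^{-1}\mathbf g_t$. Here $\mathbf g_t$ is a stochastic gradient, and the diagonal matrix $\boldsymbol\Lambda_t^2$ accumulates squared gradients, starting from $\epsilon^2\mathbf I$. A natural measure of progress for this method is
$$\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\|\nabla f(\mathbf w_t)\|_1^2 .$$

Liu et al. (2024, Theorem 5.3) showed that $(\mathbb E\sqrt{\mathcal G_T})^2=\tilde{\mathcal O}(T^{-1/2})$ under anisotropic generalized smoothness. Apart from a term proportional to $d\epsilon$, their bound involves only norms of the curvature and noise vectors.

Their theorem has three restrictions. The variance must be uniformly bounded, and their Remark 5.4 leaves relaxed noise conditions for future work. The bound does not control $\mathbb E\mathcal G_T$, the usual quantity for SGD. Finally, the curvature in a coordinate may grow only with that coordinate's partial derivative, so the standard $(L_0,L_1)$ condition is not covered. We therefore ask: *how far can these restrictions be lifted for unmodified AdaGrad?*

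We make three contributions.

1. Under the same smoothness condition and coordinate-wise affine variance, we bound $(\mathbb E\mathcal G_T^2)^{1/2}$ (Theorem 4.1). For bounded variance, the right-hand side has the same order as that of Liu et al. The cost of a failure probability $\delta$ drops from $\delta^{-2}$ to $\delta^{-1/2}$.
2. We show that this theorem is sharp in the multiplicative noise level, the step-size range and the moment order (Theorem 4.2).
3. We allow curvature and noise to depend on the full gradient (Theorem 5.1). The convergence exponent then depends on the step size, and we prove that this is unavoidable (Theorem 5.2).

## 2 Related Work

**AdaGrad under anisotropic assumptions.** Liu et al. (2024) and Jiang et al. (2024) obtained $\ell_1$ rates under coordinate-wise bounded variance. The latter work assumes bounded curvature and also proves lower bounds. Liu (2026) studies heavy-tailed noise with bounded curvature. Yu et al. (2026) use anisotropic generalized smoothness to analyze sign-based methods.

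**Affine variance and generalized smoothness.** The $(L_0,L_1)$ condition is due to Zhang et al. (2020). Faw et al. (2022) analyzed the scalar method AdaGrad-Norm under affine variance. Faw et al. (2023) added $(L_0,L_1)$-smoothness, requiring small multiplicative noise or an extra condition on $f$. Wang et al. (2023) removed that requirement with a telescoping auxiliary function, and also treated diagonal AdaGrad on smooth objectives. Their constants are polynomial in $1/\epsilon$. Hong and Lin (2024) cover diagonal AdaGrad under $(L_0,L_1)$-smoothness when the noise bound holds almost surely or in a sub-Gaussian sense. We assume second moments only. Crawshaw and Liu (2025) give lower bounds on the dependence on $\Delta,L_0,L_1$.

**Moments and confidence.** Jin et al. (2024) bound the expected average squared gradient of AdaGrad-Norm on smooth objectives. For Adam, Jin et al. (2026a) obtain a $\delta^{-1/2}$ dependence by showing that the preconditioned gradient energy has light tails. Jin et al. (2026b) treat Adam under generalized smoothness. Our proof also uses high moments of that energy.

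## 3 Preliminaries

### 3.1 Notations

For a positive vector $\mathbf v$, let $\|\mathbf h\|_{\mathbf v}^2=\sum_jv_jh_j^2$, and let $\mathbf v^{-1}$ be the entrywise inverse. We write $\mathcal F_t=\sigma(\mathbf g_0,\dots,\mathbf g_{t-1})$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For a random variable $X$, put
$$[X]_k=(\mathbb E|X|^k)^{1/k}.$$
The letters $c$ and $C$ denote positive absolute constants, and $C$ may change from line to line. The notation $\tilde{\mathcal O}$ hides logarithms.

### 3.2 Problem Settings and Assumptions

**Assumption 3.1 (Lower bound).** The function $f$ is differentiable, $f\ge f^*$, and $f(\mathbf w_0)-f^*\le\Delta$.

**Assumption 3.2 (Smoothness).** There are vectors $\mathbf L_0>0$ and $\mathbf L_1,\mathbf L_2\ge0$ with the following property. Put
$$L_j(\mathbf w)=L_{0,j}+L_{1,j}|\partial_jf(\mathbf w)|+L_{2,j}\|\nabla f(\mathbf w)\|_1,\qquad \kappa=\|\mathbf L_1\|_\infty+\|\mathbf L_2\|_1 .$$
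Whenever $\kappa\|\mathbf h\|_\infty\le1$,
$$\|\nabla f(\mathbf w+\mathbf h)-\nabla f(\mathbf w)\|_{\mathbf L(\mathbf w)^{-1}}\le\|\mathbf h\|_{\mathbf L(\mathbf w)}.\tag{1}$$

**Assumption 3.3 (Affine noise).** We have $\mathbb E_t\mathbf g_t=\nabla f(\mathbf w_t)$. There are vectors $\boldsymbol\sigma,\mathbf r\ge0$ and a number $\rho\ge0$ such that
$$\mathbb E_t\big(g_{t,j}-\partial_jf(\mathbf w_t)\big)^2\le\big(\sigma_j+r_j\|\nabla f(\mathbf w_t)\|_1\big)^2+\rho^2\,\partial_jf(\mathbf w_t)^2.\tag{2}$$

The setting of Liu et al. is $\mathbf L_2=\mathbf r=0$ and $\rho=0$. They impose (1) on a weighted ball, whose role in their proof is to contain every AdaGrad step. Our upper bounds likewise use (1) only for $\|\mathbf h\|_\infty\le\eta$. Averaging $M$ independent samples divides $\boldsymbol\sigma$, $\mathbf r$ and $\rho$ by $\sqrt M$.

> **Algorithm 1 (AdaGrad).** Given $\mathbf w_0$ and $\eta,\epsilon>0$, set $\lambda_{-1,j}=\epsilon$. For $t=0,\dots,T-1$ and every $j$, set
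> $$\lambda_{t,j}=\sqrt{\lambda_{t-1,j}^2+g_{t,j}^2},\qquad w_{t+1,j}=w_{t,j}-\eta\,g_{t,j}/\lambda_{t,j}.$$

Our bounds use the quantities
$$D=1+\rho^2+\|\mathbf r\|_1^2,\qquad Q_0=\|\boldsymbol\sigma\|_1+D\eta\|\mathbf L_0\|_1,\qquad \ell=\ell(\Delta)=\ln\Big(e+\frac{T(\Delta/\eta+Q_0)}{\epsilon}\Big).$$

## 4 AdaGrad with Anisotropic Affine Noise

### 4.1 Upper Bound

**Theorem 4.1 (Convergence with affine noise).** Let Assumptions 3.1–3.3 hold with $\mathbf L_2=\mathbf r=0$ and any $\rho\ge0$. If $\eta D\|\mathbf L_1\|_\infty\le c$, then for all $T\ge1$ and $\epsilon>0$,
$$\big(\mathbb E\,\mathcal G_T^2\big)^{1/2}\le C\left(\frac{Q\|\boldsymbol\sigma\|_1}{\sqrt T}+\frac{DQ^2}{T}+\frac{d\epsilon Q}{T}\right),\tag{3}$$
where $Q=\Delta/\eta+Q_0\ell$.

The step-size condition involves neither $T$ nor $\epsilon$. To display the batch size, let $\boldsymbol\sigma$ and $\rho$ describe one sample, so that $D=1+\rho^2/M$. Take
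$$\eta=\min\left\{\frac{c}{D\|\mathbf L_1\|_\infty},\sqrt{\frac{\Delta}{D\|\mathbf L_0\|_1}}\right\},\qquad K_*=\sqrt{D\|\mathbf L_0\|_1\Delta}+D\|\mathbf L_1\|_\infty\Delta .$$
Then (3) gives
$$[\mathcal G_T]_2=\tilde{\mathcal O}\left(\frac{K_*\|\boldsymbol\sigma\|_1}{\sqrt{MT}}+\frac{\|\boldsymbol\sigma\|_1^2}{M}\Big(\frac1{\sqrt T}+\frac DT\Big)+\frac{DK_*^2}{T}+\frac{d\epsilon}{T}\Big(K_*+\frac{\|\boldsymbol\sigma\|_1}{\sqrt M}\Big)\right).$$

**Comparison with Liu et al.** For $\rho=0$, this is the bound that their Theorem 5.3 gives for the smaller quantity $[\mathcal G_T]_{1/2}$. The same rate persists under affine noise once $M\ge\rho^2$. By Markov's inequality, with probability at least $1-\delta$, $\mathcal G_T$ is at most $\delta^{-1/2}$ times the right-hand side of (3).

| Result | Method | Smoothness | Variance | Confidence factor |
|---|---|---|---|---|
| Wang et al. (2023) | AdaGrad-Norm | $(L_0,L_1)$ | affine | $\delta^{-2}$ |
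| Jin et al. (2024) | AdaGrad-Norm | $L$ | affine | $\delta^{-1}$ |
| Liu et al. (2024) | AdaGrad | anisotropic $(\mathbf L_0,\mathbf L_1)$ | bounded | $\delta^{-2}$ |
| Theorem 4.1 | AdaGrad | anisotropic $(\mathbf L_0,\mathbf L_1)$ | affine | $\delta^{-1/2}$ |

*Table 1: Squared-gradient guarantees of order $\tilde{\mathcal O}(T^{-1/2})$ under variance conditions.*

### 4.2 Lower Bounds

**Theorem 4.2 (Sharpness).** Each instance below has $d=1$, satisfies Assumptions 3.1–3.3 with $\mathbf L_2=\mathbf r=0$, and has an oracle whose law depends only on the query point.

**(a) Rate.** Fix $L,\Delta,\eta>0$ and $\sigma,\rho\ge0$, and put $K=\Delta/\eta+D\eta L$. There are $\epsilon_0,T_0>0$ such that, for all $\epsilon\le\epsilon_0$ and $T\ge T_0$, some $L$-smooth instance satisfies
$$\mathbb P\left(\mathcal G_T\ge c\Big(\frac{K\sigma}{\sqrt T}+\frac{DK^2}{T}\Big)\right)\ge\frac14 .$$

**(b) Step size.** Let $80/\rho^2\le\eta\kappa\le1$ and $\epsilon\le\kappa/2$. Some instance with $L_1=\kappa$, $\sigma=0$, $\Delta=1$ and arbitrary $L_0>0$ satisfies
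$$\mathbb E\sqrt{T\mathcal G_T}\ge\frac\kappa3\Big(\frac{\kappa}{2\epsilon}\Big)^{\eta\kappa/2}\qquad\text{for all }T>2\log_2\frac{\kappa}{2\epsilon}.$$

**(c) Moment order.** Let $\eta\le1/2$, $\epsilon\le1$, and let $T$ be even. Some $1$-smooth instance with $\sigma=1$ and $\rho=0$, started at a minimizer, satisfies $[\mathcal G_T]_k\ge\frac{\eta^2}{16}(4T)^{-1/k}$ for every $k>0$.

Part (a) matches (3) up to a factor $C\ell^2$ whenever $\sigma,\epsilon\le K$. The condition on $\sigma$ holds throughout the large-batch regime of Liu et al. Since $K^2\ge4DL\Delta$, no fixed step size avoids the term $D^2L\Delta/T$.

Part (b) shows that, for large $\rho$, step sizes beyond order $1/(D\|\mathbf L_1\|_\infty)$ force a polynomial dependence on $1/\epsilon$. Part (c) shows that (3) fails for every moment of order greater than two.

## 5 AdaGrad with Coupled Smoothness and Noise

We now allow $\mathbf L_2,\mathbf r\ne0$. Euclidean $(L_0,L_1)$-smoothness implies Assumption 3.2 with $\mathbf L_0=L_0\mathbf 1$ and $\mathbf L_2=L_1\mathbf 1$. The usual condition $\mathbb E_t\|\mathbf g_t-\nabla f(\mathbf w_t)\|_2^2\le\sigma^2+r^2\|\nabla f(\mathbf w_t)\|_2^2$ implies (2) with $\boldsymbol\sigma=\sigma\mathbf 1$ and $\mathbf r=r\mathbf 1$. We take $\rho=0$, since $\rho$ can be absorbed into $\mathbf r$.

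**Theorem 5.1 (Convergence with coupling).** Let Assumptions 3.1–3.3 hold with $\rho=0$. If $\eta\kappa\sqrt D\le c$, then (3) holds with
$$Q=e^{C\alpha\ell}\Big(\frac\Delta\eta+Q_0\ell^2\Big),\qquad \alpha=\eta\kappa\big(\|\mathbf r\|_1+\eta\|\mathbf L_2\|_1\big).$$

A fixed step size gives the rate $\tilde{\mathcal O}(T^{-1/2+C\alpha})$. Reducing $\eta$ by a logarithmic factor, so that $\alpha\ell\le1$, gives $\tilde{\mathcal O}(T^{-1/2})$. Under bounded variance we have $\alpha\le\eta^2\kappa^2$, and an exponent loss of this order does occur.

**Theorem 5.2 (A fixed step size changes the exponent).** Fix $\eta\in(0,1]$ and $\epsilon>0$. For every sufficiently large $T$, there is an instance on $\mathbb R^2$ with
$$\|\nabla f(\mathbf w+\mathbf h)-\nabla f(\mathbf w)\|_2\le\big(5+6\|\nabla f(\mathbf w)\|_2\big)\|\mathbf h\|_2\qquad(\|\mathbf h\|_2\le1/2)\tag{4}$$
and variance at most $1$ in each coordinate, on which AdaGrad, started at a minimizer, satisfies
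$$\mathbb P\Big(\mathcal G_T\ge\frac{\eta^2}{128}\,T^{-1/2+\eta^2/200}\Big)\ge\frac16 .$$

**Comparison with AdaGrad-Norm.** Under (4) and bounded variance, AdaGrad-Norm attains $\tilde{\mathcal O}(T^{-1/2})$ with a small fixed step size (Faw et al., 2023; Wang et al., 2023). Theorem 5.2 shows that diagonal AdaGrad does not. The anisotropic and Euclidean conditions, whose relationship Liu et al. discuss, thus lead to different rates for the same algorithm.

**Remark 5.3 (Technical contribution).** Wang et al. control the correlation between the gradient and the step size with the potential $\sum_j(\partial_jf)^2/\lambda_j$, which can be of order $1/\epsilon$. We keep their telescoping idea but use a potential that grows like a capped $\sqrt{\ln(1/\lambda_j)}$. This removes the factor $1/\epsilon$ and gives the sharp powers of $D$. The predictable surrogate for $\lambda_{t,j}$ follows Ward et al. (2020) and Faw et al. (2022). The Cauchy–Schwarz conversion to the $\ell_1$ norm follows Liu et al. and Jiang et al. A restart argument then reaches the second moment of $\mathcal G_T$ without further moment assumptions on the noise.

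## 6 Conclusion

The anisotropic guarantee for AdaGrad extends to arbitrary affine variance and to the largest possible moment order. When curvature couples the coordinates, a fixed step size costs a small power of $T$. We have not determined the optimal powers of $\ell$, or the optimal dependence of the exponent in Theorem 5.1 on $\mathbf r$.

## Appendix A. Proof Preliminaries

**Notations.** A *run* is an execution of Algorithm 1 under Assumptions 3.1–3.3, from any starting point and with arbitrary deterministic initial values $\lambda_{-1,j}\ge\epsilon$. The *standard run* is the one in the theorems. Unless stated otherwise, the estimates in Appendices A–C hold for every run. They all assume $\eta\kappa\sqrt D\le1$.

Let $a_{tj}=\partial_jf(\mathbf w_t)$, and let $s_{tj}^2$ be the right-hand side of (2). Define
$$\nu_{tj}^2=a_{tj}^2+s_{tj}^2,\qquad\tilde\lambda_{tj}^2=\lambda_{t-1,j}^2+\nu_{tj}^2,\qquad u_{tj}=g_{tj}/\lambda_{tj},$$
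$$p_{tj}=\frac{a_{tj}^2}{\tilde\lambda_{tj}},\qquad q_{tj}=\mathbb E_tu_{tj}^2,\qquad z_{tj}=\mathbb E_t\ln\frac{\lambda_{tj}^2}{\lambda_{t-1,j}^2},\qquad\gamma_{tj}=\frac{|a_{tj}|\nu_{tj}\sqrt{q_{tj}}}{\tilde\lambda_{tj}}.$$
All of these except $u_{tj}$ are $\mathcal F_t$-measurable, and $\mathbb E_tg_{tj}^2\le\nu_{tj}^2$. We drop the indices when they are fixed. Sums over time run up to $T-1$. Put
$$G_t=\|\mathbf a_t\|_1,\qquad U_t=\frac{f(\mathbf w_t)-f^*}{\eta},\qquad U^*=\max_{t\le T}U_t,\qquad P=\sum_{t,j}p_{tj},$$
$$S=\sum_j\Big(\sum_ta_{tj}^2\Big)^{1/2},\qquad A=\sum_j\Big(\sum_t\nu_{tj}^2\Big)^{1/2},\qquad N_t=\sum_j\Big(\sum_{i<t}g_{ij}^2\Big)^{1/2},\qquad N=N_T.$$
We have $\nu_{tj}\le\sigma_j+\sqrt D|a_{tj}|+r_jG_t$. Together with Minkowski's inequality, this gives
$$T\mathcal G_T\le S^2,\qquad\sum_t\|\boldsymbol\nu_t\|_1^2\le A^2,\qquad A\le\sqrt T\|\boldsymbol\sigma\|_1+2\sqrt D\,S.\tag{5}$$
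Since $|u_{tj}|\le1$, the iterates stay in a deterministic compact set. Hence $U^*$, $P$, $S$, $A$ and $z_{tj}$ are bounded, and $[N]_2<\infty$. Every moment that we absorb into a left-hand side below is therefore finite.

**Lemma A.1 (Consequences of smoothness).** Let $\Gamma_t=-\langle\mathbf a_t,\mathbf u_t\rangle+\frac\eta2\|\mathbf u_t\|^2_{\mathbf L(\mathbf w_t)}$ and $J_t=\|\boldsymbol\nu_t\|_1+\eta\|\mathbf L(\mathbf w_t)\|_1$. Then $U_{t+1}\le U_t+\Gamma_t$, and
$$G_t\le4\eta\kappa U_t+4\sqrt{Q_0U_t/D},\tag{6}$$
$$|\Gamma_t|\le J_t\le Q_0+12\eta\kappa\sqrt D\,U_t+12\sqrt{Q_0U_t}.\tag{7}$$

*Proof.* The descent inequality follows by integrating (1) along the step.

For $\|\mathbf h\|_\infty\le\eta$, Cauchy–Schwarz and (1) give
$$\|\nabla f(\mathbf w+\mathbf h)-\nabla f(\mathbf w)\|_1\le\big(\|\mathbf L_0\|_1+\kappa\|\nabla f(\mathbf w)\|_1\big)\|\mathbf h\|_\infty .$$
The bracket grows by a factor of at most $1+\kappa\|\mathbf h\|_\infty$ over such a displacement. By subdividing a segment, the same inequality holds with an extra factor $e^{1/2}\le2$ whenever $\kappa\|\mathbf h\|_\infty\le1/2$.

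Let $F=\eta U_t$ and $0<x\le1/(2\kappa)$. Moving from $\mathbf w_t$ by $-x\,\mathrm{sign}(\mathbf a_t)$ gives
$$0\le F-xG_t+x^2(\|\mathbf L_0\|_1+\kappa G_t).$$
Thus $G_t\le2F/x+2x\|\mathbf L_0\|_1$. The choice $x=\min\{1/(2\kappa),\sqrt{F/\|\mathbf L_0\|_1}\}$ proves (6). If $F=0$, let $x\to0$ instead.

Finally, $|u_{tj}|\le1$ gives $|\Gamma_t|\le J_t\le Q_0+3\sqrt DG_t$, and (7) follows. ∎

**Lemma A.2 (One coordinate).** We have $q\le z$ and $q\le\nu^2/\tilde\lambda^2$. Moreover,
$$|\mathbb E_t[au]-p|\le\min\{\sqrt2\gamma,\ p/2+sq\},\qquad|a|q\le\min\{\gamma,\ 2p+sq\}.$$

*Proof.* The first claim follows from $u^2\le-\ln(1-u^2)$. The second is Jensen's inequality for $x\mapsto x/(\lambda_{t-1}^2+x)$.

The triangle inequality for the vectors $(\lambda_{t-1},g,0)$ and $(\lambda_{t-1},a,s)$ gives $\mathbb E_t(\tilde\lambda-\lambda_t)^2\le2s^2$. Therefore
$$|\mathbb E_t[au]-p|=\frac{|a|}{\tilde\lambda}\big|\mathbb E_t[u(\tilde\lambda-\lambda_t)]\big|\le\frac{\sqrt2|a|s\sqrt q}{\tilde\lambda}.$$
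This is at most $\sqrt2\gamma$, and also at most $p/2+s^2q/\tilde\lambda\le p/2+sq$.

The bound $|a|q\le\gamma$ follows from $\sqrt q\le\nu/\tilde\lambda$. The last bound uses the case split of Liu et al. If $|a|\le s$, it is immediate. Otherwise $q\le2a^2/\tilde\lambda^2$, so $|a|q\le2p$. ∎

**Lemma A.3 (The accumulator).** For every $t$, $\mathbb E_t(N-N_t)^2\le16\,\mathbb E_tA^2$. Consequently,
$$\Omega:=e+[N+A]_2/\epsilon\le e+CT(Q_0+[U^*]_2)/\epsilon.\tag{8}$$

*Proof.* Let $A_{ij}=(\sum_{i'\le i}\nu_{i'j}^2)^{1/2}$. With the convention $0/0=0$,
$$N-N_t\le\sum_j\Big(\sum_{i\ge t}g_{ij}^2\Big)^{1/2}\le\frac A2+\frac12\sum_j\sum_{i\ge t}\frac{g_{ij}^2}{A_{ij}}.$$
Since $A_{ij}$ is $\mathcal F_i$-measurable and $\sum_i\nu_{ij}^2/A_{ij}\le2A_{T-1,j}$, we get $\mathbb E_t(N-N_t)\le\frac32\mathbb E_tA$.

Let $m_i=N_{i+1}-N_i$. Then $0\le m_i\le\|\mathbf g_i\|_1$, so $\mathbb E_im_i^2\le\|\boldsymbol\nu_i\|_1^2$. Also,
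$$(N-N_t)^2=\sum_{i\ge t}m_i^2+2\sum_{i\ge t}m_i(N-N_{i+1}).\tag{9}$$
Condition the $i$th cross term on $\mathcal F_{i+1}$ and use (5). This gives
$$\mathbb E_t(N-N_t)^2\le\mathbb E_tA^2+3\,\mathbb E_t[(N-N_t)A].$$
Cauchy–Schwarz proves the first claim. For (8), use $[N]_2\le4[A]_2$ and $A\le\sum_tJ_t\le CT(Q_0+U^*)$. ∎

**Lemma A.4 (From drift to moments).** There is an absolute constant $c_0\in(0,1/8]$ with the following property. Let $\eta\kappa\sqrt D\le c_0$ and $Y_t=\sum_j(p_{tj}+\eta L_j(\mathbf w_t)q_{tj})$. Suppose that
$$\mathbb E_t\Gamma_t+Y_t/4\le\zeta_tU_t+\beta_t$$
for bounded, nonnegative, $\mathcal F_t$-measurable $\zeta_t$ and $\beta_t$. Put $\pi_t=\prod_{i\le t}(1+\zeta_i)^{-1}$ and $\pi_{-1}=1$. Then
$$[\pi_{T-1}(U^*+P)]_{32}\le C\Big(\frac\Delta\eta+Q_0+\Big[\sum_t\beta_t\Big]_{32}\Big).$$

*Proof.* Let $\xi_t=\pi_t(\Gamma_t-\mathbb E_t\Gamma_t)$ and $M^*=\max_t|\sum_{i<t}\xi_i|$. Lemma A.1 gives
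$$\pi_tU_{t+1}+\pi_tY_t/4\le\pi_{t-1}U_t+\beta_t+\xi_t.$$
After summing,
$$X:=\max_{t\le T}\pi_{t-1}U_t+\sum_t\pi_tY_t\le5\Big(\frac\Delta\eta+\sum_t\beta_t+M^*\Big).\tag{10}$$

Cauchy–Schwarz and $\tilde\lambda q\le\nu$ give $\mathbb E_t\langle\mathbf a_t,\mathbf u_t\rangle^2\le\|\boldsymbol\nu_t\|_1\sum_jp_{tj}$. Also, $\|\mathbf u_t\|^2_{\mathbf L(\mathbf w_t)}\le\|\mathbf L(\mathbf w_t)\|_1$. Hence $\mathbb E_t\Gamma_t^2\le2J_tY_t$.

By (7), $\pi_tJ_t\le\bar J:=13c_0X+37Q_0/c_0$. Therefore $|\xi_t|\le2\bar J$ and $\sum_t\mathbb E_t\xi_t^2\le2\bar JX$. Lemma E.2 and Young's inequality give
$$[M^*]_{32}\le\tfrac1{20}[X]_{32}+C_1[\bar J]_{32},$$
where $C_1$ is absolute and independent of $c_0$. Choose $c_0$ with $13c_0C_1\le1/20$, and absorb $[X]_{32}/2$ in (10). The claim follows because $\pi_{T-1}(U^*+P)\le X$. ∎

**Lemma A.5 (Restart and conversion).** Let $\mathcal Q$ be a nondecreasing function with $\mathcal Q(x)\ge x/\eta+Q_0$ and $\mathcal Q(yx)\le4y^2\mathcal Q(x)$ for $y\ge1$. Suppose that every run of at most $T$ steps with initial gap at most $x$ satisfies $[U^*+P]_{16}\le\mathcal Q(x)$. Then the standard run satisfies (3) with $Q=\mathcal Q(\eta\mathcal Q(\Delta))$.

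*Proof.* Note that $Q\ge\mathcal Q(\Delta)$. Conditionally on $\mathcal F_{t+1}$, the remaining steps form a run. By Lemma A.1, its initial gap is at most
$$C\eta(U_t+Q_0)\le C\big(1+U_t/\mathcal Q(\Delta)\big)\,\eta\mathcal Q(\Delta).$$
Consequently,
$$(\mathbb E_{t+1}P^4)^{1/4}\le V_t:=\sum_{i\le t}\sum_jp_{ij}+CQ\big(1+U_t/\mathcal Q(\Delta)\big)^2 .$$
The bound $V_t$ is $\mathcal F_t$-measurable, so it is unaffected by the size of $\mathbf g_t$. The hypothesis gives $[V]_8\le CQ$ for $V=\max_tV_t$.

Let $\hat A=\max_{t\le T}(\mathbb E_tA^2)^{1/2}$. Doob's $L^2$ inequality gives $[\hat A]_4\le\sqrt2[A]_4$. Conditional Cauchy–Schwarz and Lemma A.3 give
$$\mathbb E_{t+1}[P^2(N-N_{t+1})]\le4V_t^2(\mathbb E_{t+1}A^2)^{1/2}.$$
Multiply (9) at $t=0$ by $P^2$, and condition its $i$th terms on $\mathcal F_{i+1}$. We obtain
$$\begin{aligned}\mathbb E[P^2N^2]&\le\sum_i\mathbb E\big[V_i^2\|\boldsymbol\nu_i\|_1^2\big]+8\,\mathbb E[NV^2\hat A]\\&\le[V]_4^2[A]_4^2+8[N]_2[V]_8^2[\hat A]_4\le CQ^2[A]_4^2 .\end{aligned}$$

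In the standard run, $\sum_j\max_t\tilde\lambda_{tj}\le d\epsilon+N+A$. Cauchy–Schwarz over $j$ therefore yields
$$S^2\le P(d\epsilon+N+A).\tag{11}$$
Using (5),
$$[S]_4^2\le CQ(d\epsilon+[A]_4)\le CQ\big(d\epsilon+\sqrt T\|\boldsymbol\sigma\|_1+\sqrt D[S]_4\big).$$
Thus $T[\mathcal G_T]_2\le[S]_4^2\le CQ(d\epsilon+\sqrt T\|\boldsymbol\sigma\|_1+DQ)$. ∎

## Appendix B. Proof of Theorem 4.1

Here $\nu_{tj}^2=Da_{tj}^2+\sigma_j^2$. We first charge the error $\gamma_{tj}$ to the decrease of a potential. We then bound how much the potential can increase when the gradient changes. Define
$$H(y,\lambda)=\min\{4D,\ \ln(1+y^2/\lambda^2)\},\qquad\Phi(y,\lambda)=y\sqrt{H(y,\lambda)},$$
$$y_{tj}=(\sqrt D|a_{tj}|-\sigma_j)_+,\qquad H_{tj}=H(y_{tj},\lambda_{t-1,j}),$$
$$b_{tj}=\Phi(y_{tj},\lambda_{t-1,j})-\mathbb E_t\Phi(y_{tj},\lambda_{tj})\ge0 .$$

**Lemma B.1 (Decrease of the potential).** For every $t$ and $j$,
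$$H\le3Dz,\qquad\gamma\le p/4+20b+3\sigma z,\qquad|a|H/D\le3p+80b+6\sigma z.$$

*Proof.* Write $\lambda=\lambda_{t-1,j}$. We use two elementary inequalities, which follow from Cauchy–Schwarz and concavity respectively:
$$\mathbb E_t\frac{g^2}{x+g^2}\ge\frac{a^2}{x+\nu^2},\qquad\ln(1+\omega x)\ge\omega\ln(1+x)\qquad(x>0,\ 0\le\omega\le1).\tag{12}$$

The first claim is trivial if $y=0$. Otherwise $\nu^2\le2Da^2$. With $x=Da^2\ge y^2$,
$$z\ge\mathbb E_t\ln\Big(1+\frac{g^2}{x+g^2}\cdot\frac{x}{\lambda^2}\Big)\ge\frac{a^2}{x+\nu^2}H\ge\frac H{3D}.$$

For the other two claims, note that $\gamma\le p/4+\nu^2q/\tilde\lambda$ and $\gamma\le|a|\sqrt q$. If $\sqrt D|a|\le2\sigma$, then $\nu\le3\sigma$. This gives $\gamma\le p/4+3\sigma z$ and $|a|H/D\le6\sigma z$, as required.

Assume from now on that $\sqrt D|a|>2\sigma$. Then
$$\sqrt D|a|/2\le y\le\sqrt D|a|,\qquad\nu^2\le\tfrac54Da^2\le5y^2 .$$
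With $H'=H(y,\lambda_{tj})\le H$, we have
$$b\ge\frac{y}{2\sqrt H}\,\mathbb E_t(H-H').\tag{13}$$
If $H<4D$, direct computation gives
$$H-H'=-\ln\Big(1-\frac{y^2u^2}{\lambda^2+y^2}\Big)=\ln\Big(1+\frac{g^2}{\lambda^2+y^2+g^2}\cdot\frac{y^2}{\lambda^2}\Big).$$
Apply $-\ln(1-x)\ge x$ to the first expression and (12) to the second:
$$\mathbb E_t(H-H')\ge\max\Big\{\frac{y^2q}{\lambda^2+y^2},\ \frac{a^2H}{\lambda^2+6y^2}\Big\}.\tag{14}$$

**(1) $y\le\lambda$.** Here $H<4D$ and $\sqrt H\le y/\lambda\le1$. By (13) and (14),
$$b\ge\frac{y^2q}{4\lambda}\ge\frac{\nu^2q}{20\tilde\lambda},$$
so $\gamma\le p/4+20b$. Since $\tilde\lambda^2\le6\lambda^2$, we also have $|a|H/D\le|a|y/(D\lambda)\le a^2/\lambda\le3p$.

**(2) $y>\lambda$ and $H<4D$.** The two terms in (14) are at least $q/2$ and $a^2H/(7y^2)$. Using their geometric mean in (13) gives $b\ge|a|\sqrt q/(2\sqrt{14})\ge\gamma/8$. Using the second term alone gives
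$$b\ge\frac{a^2\sqrt H}{14y}\ge\frac{|a|}{14}\sqrt{\frac HD}\ge\frac{|a|H}{28D}.$$

**(3) $H=4D$.** Since $\mathbb E_t[|g|\mathbf 1_{|g|\ge|a|/2}]\ge|a|/2$, Cauchy–Schwarz shows that the event $|g|\ge|a|/2$ has conditional probability at least $a^2/(4\nu^2)\ge1/(5D)$. On this event, $H'\le\ln(1+4D)\le2D$. Hence $\mathbb E_t(H-H')\ge2/5$, and (13) gives $b\ge|a|/20$. Therefore $\gamma\le20b$ and $|a|H/D\le80b$. ∎

**Lemma B.2 (Telescoping).** Let $\Phi_t=\sum_j\Phi(y_{tj},\lambda_{t-1,j})$. Then
$$\mathbb E_t\sum_{i\ge t}\sum_jb_{ij}\le\Phi_t+\eta\,\mathbb E_t\sum_{i\ge t}\sum_jL_j(\mathbf w_i)(H_{ij}+Dq_{ij}).$$

*Proof.* Below the cap,
$$\partial_y\Phi=\sqrt H+\frac{y^2}{(\lambda^2+y^2)\sqrt H}\le2\sqrt H.$$
Above the cap, $\partial_y\Phi=\sqrt H$. Both $\Phi$ and $H$ are nondecreasing in $y$, so
$$\Phi(y',\lambda)-\Phi(y,\lambda)\le2\sqrt{H(y',\lambda)}\,(y'-y)_+ .$$

Let $\Phi_i^+=\sum_j\Phi(y_{ij},\lambda_{ij})$ and $I=\{j:|a_{i+1,j}|>|a_{ij}|\}$. Because $\mathbf L_2=0$, we have $L_j(\mathbf w_i)\le L_j(\mathbf w_{i+1})$ for $j\in I$. By Cauchy–Schwarz and (1),
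$$\begin{aligned}\Phi_{i+1}-\Phi_i^+&\le2\sqrt D\sum_{j\in I}\sqrt{H_{i+1,j}}\,|a_{i+1,j}-a_{ij}|\\&\le2\eta\sqrt D\Big(\sum_{j\in I}L_j(\mathbf w_i)H_{i+1,j}\Big)^{1/2}\|\mathbf u_i\|_{\mathbf L(\mathbf w_i)}\\&\le\eta\sum_jL_j(\mathbf w_{i+1})H_{i+1,j}+\eta D\|\mathbf u_i\|^2_{\mathbf L(\mathbf w_i)} .\end{aligned}$$
Insert this into
$$\sum_{i=t}^{T-1}(\Phi_i-\Phi_i^+)\le\Phi_t+\sum_{i=t}^{T-2}(\Phi_{i+1}-\Phi_i^+)$$
and take $\mathbb E_t$. ∎

**Proof of Theorem 4.1.** Let $\eta\kappa D\le c\le\min\{c_0,1/6400\}$. Until $c$ is fixed below, the constants $C$ do not depend on it. Put
$$B=\sum_{t,j}b_{tj},\qquad\Xi=\sum_{t,j}(\sigma_j+D\eta L_{0,j})z_{tj},\qquad\mathcal L=\ln\Big(e+\frac{N+A}\epsilon\Big),\qquad X=[U^*+P]_{32}.$$

*The logarithmic terms.* We have $\lambda_{T-1,j}/\lambda_{-1,j}\le1+N/\epsilon$. Lemma E.1 therefore applies to $\Xi$ with $W=2Q_0\mathcal L$. Since $\mathbb Ee^{\mathcal L}\le\Omega$, Lemma E.3 gives
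$$[\mathcal L]_{32}\le C\ln\Omega,\qquad[\Xi]_{32}\le CQ_0\ln\Omega .$$

*The size of the potential.* Since $y_{tj}\le A$, we have $H_{tj}\le\min\{4D,2\mathcal L\}$. Thus (6) gives
$$\Phi_t\le\sqrt DG_t\sqrt{\min\{4D,2\mathcal L\}}\le8cU^*+4\sqrt{2Q_0\mathcal LU^*}\le9cU^*+8Q_0\mathcal L/c .$$

*The total decrease.* By Lemmas A.2 and B.1,
$$\eta L_j(\mathbf w_t)(H+Dq)\le4D\eta L_{0,j}z+c(4p+100b+9\sigma_jz).$$
Lemmas B.2 and E.1 then give
$$[B]_{32}\le32\big[\max_{t<T}\Phi_t+9\Xi+4cP+100cB\big]_{32}.$$
Absorbing the last term, we obtain $[B]_{32}\le C(cX+c^{-1}Q_0\ln\Omega)$.

*The drift.* Using Lemmas A.2 and B.1 again,
$$\mathbb E_t\Gamma_t+\frac{Y_t}4\le\sum_j\Big(-\frac34p_{tj}+2\gamma_{tj}+\eta L_{0,j}z_{tj}\Big)\le\sum_j\big(40b_{tj}+(6\sigma_j+\eta L_{0,j})z_{tj}\big).$$
Apply Lemma A.4 with $\zeta_t=0$ and $\sum_t\beta_t\le40B+6\Xi$. It gives $X\le C(\Delta/\eta+cX+c^{-1}Q_0\ln\Omega)$. Now fix $c$ so that $Cc\le1/2$. Then
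$$X\le C(\Delta/\eta+Q_0\ln\Omega).\tag{15}$$

*Conclusion.* By (8) and (15), $\Omega\le Ce^\ell\ln\Omega$. Since $\ln\Omega\le\sqrt\Omega$, this gives $\ln\Omega\le C\ell$. The estimate holds for every run, and shortening the run only decreases $\ell$.

We may therefore use Lemma A.5 with $\mathcal Q(x)=C(x/\eta+Q_0\ell(x))$. Its growth condition follows from $\ell(yx)\le\ell(x)+\ln y$. Finally, $\ell(\eta\mathcal Q(\Delta))\le\ln(C\ell e^\ell)\le C\ell$, so $\mathcal Q(\eta\mathcal Q(\Delta))\le C(\Delta/\eta+Q_0\ell)$. ∎

**Remark B.3.** If $\boldsymbol\sigma=0$, then $\mathbb E\mathcal G_T=\mathcal O(1/T)$ with no factor $\ln T$. Indeed, (5), (11) and Lemma A.3 give $[S]_2^2\le CX(d\epsilon+DX)$ and $\Omega\le C(d+DX/\epsilon)$. Together with (15), these bound $[S]_2$ independently of $T$.

## Appendix C. Proof of Theorem 5.1

The coupling produces errors proportional to $U_t$. We remove them with the discount $\pi_t$ of Lemma A.4 and then estimate its cost.

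Let $\boldsymbol\chi=\mathbf r+\eta\mathbf L_2$, and write $\boldsymbol\chi=\|\boldsymbol\chi\|_1\boldsymbol\mu$ for a probability vector $\boldsymbol\mu$. Then $\|\boldsymbol\chi\|_1\le2\sqrt D$ and $\alpha=\eta\kappa\|\boldsymbol\chi\|_1\le2c$. Take $c\le c_0$ small enough that
$$\alpha':=8\alpha+\frac1{256\ell}\le\frac1{128}.$$

Here $s_{tj}=\sigma_j+r_jG_t$. Lemma A.2 and $\eta\kappa\le1/8$ give
$$\begin{aligned}\mathbb E_t\Gamma_t+\frac{Y_t}4&\le\sum_j\Big(-\frac p4+sq+\eta\kappa(2p+sq)+\eta(L_{0,j}+L_{2,j}G_t)q\Big)\\&\le2\sum_j(\sigma_j+\eta L_{0,j}+\chi_jG_t)q_{tj}.\end{aligned}$$
By (6),
$$2\|\boldsymbol\chi\|_1G_t\le8\alpha U_t+16\sqrt{Q_0U_t}\le\alpha'U_t+C\ell Q_0 .$$
Lemma A.4 therefore applies with
$$\zeta_t=\alpha'\sum_j\mu_jq_{tj},\qquad\beta_t=\sum_j(2\sigma_j+2\eta L_{0,j}+C\ell Q_0\mu_j)q_{tj}.$$

Let $Z_j=\sum_tq_{tj}$. Since $\mathbb E_t[\lambda_{t-1,j}^2/\lambda_{tj}^2]=1-q_{tj}\le e^{-q_{tj}}$, iterated conditioning gives
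$$\mathbb E\big[e^{Z_j}\lambda_{-1,j}^2/\lambda_{T-1,j}^2\big]\le1.$$
By Cauchy–Schwarz,
$$\mathbb Ee^{Z_j/2}\le[\lambda_{T-1,j}/\lambda_{-1,j}]_2\le\Omega .$$
Lemma E.3 now gives $[\sum_t\beta_t]_{32}\le C\ell Q_0\ln\Omega$.

By convexity, $\bar Z=\sum_j\mu_jZ_j$ also satisfies $\mathbb Ee^{\bar Z/2}\le\Omega$. We have $\pi_{T-1}^{-1}\le e^{\alpha'\bar Z}$ and $64\alpha'\le1$, so Jensen's inequality gives $[\pi_{T-1}^{-1}]_{32}\le\Omega^{2\alpha'}$. By Lemma A.4 and Hölder's inequality,
$$[U^*+P]_{16}\le C\,\Omega^{2\alpha'}(\Delta/\eta+\ell Q_0\ln\Omega).$$
Substituting in (8) gives $\Omega\le C\ell e^\ell\,\Omega^{1/64}\ln\Omega$, and hence $\ln\Omega\le C\ell$.

Thus every run of at most $T$ steps with initial gap at most $x$ satisfies
$$[U^*+P]_{16}\le\mathcal Q(x):=Ce^{C_2\alpha\ell(x)}\big(x/\eta+Q_0\ell(x)^2\big),$$
where $C_2$ is absolute and independent of $c$. Decrease $c$ so that $C_2\alpha\le1$.

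For $y\ge1$, we have $\ell(yx)\le\ell(x)+\ln y$ and $(1+\ln y)^2\le4y$. Hence $\mathcal Q(yx)\le4y^2\mathcal Q(x)$. Also, $\ell(\eta\mathcal Q(\Delta))\le\ln(C\ell^2e^{2\ell})\le C\ell$, so
$$\mathcal Q(\eta\mathcal Q(\Delta))\le Ce^{C\alpha\ell}(\Delta/\eta+Q_0\ell^2).$$
Lemma A.5 completes the proof. ∎

## Appendix D. Proofs of the Lower Bounds

The constructions combine three known devices: oracles that usually have the wrong sign (Faw et al., 2023), oracles that usually return zero (Jiang et al., 2024), and one large sample that inflates the accumulator (Chezhegov et al., 2025). All runs start at the origin. The oracle is exact wherever it is not specified.

Suppose that $\rho^2\ge8$ and $f'(x)\ge v>0$. The *misleading oracle with value $-v$* returns $-v$ with probability $1-4/\rho^2$, and returns $-v+\rho^2(f'(x)+v)/4$ otherwise. It is unbiased, and its variance is at most $\rho^2(f'(x)+v)^2/4\le\rho^2f'(x)^2$.

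**Proof of Theorem 4.2(a).** The iterate is first led up a hill and then descends slowly. Set
$$n=1+\lfloor\rho^2/8\rfloor,\qquad x_t=\eta\sum_{i=2}^{t+1}i^{-1/2},\qquad h=\Delta+Lx_n^2/8 .$$
Since $n\ge D/9$ and $x_n^2\ge\eta^2n/2$, we have $h\ge\eta K/144$. Define $m>0$ and $R$ by
$$m^2=\max\Big\{\frac{Dh^2}{32\eta^2T},\ \frac{h\sigma}{\eta\sqrt{32T}}\Big\},\qquad R=\frac h{2m},$$
and let
$$f'(x)=\begin{cases}-\epsilon,&x\le0,\\ \min\{Lx-\epsilon,\ L(x_n-x)-m\},&0\le x\le x_n,\\ -m,&x_n\le x\le x_n+R,\\ \min\{0,\ L(x-x_n-R)-m\},&x\ge x_n+R.\end{cases}$$
Note that $m\to0$ as $T\to\infty$. For small $\epsilon$ and large $T$, the following therefore hold:

- $f'$ is continuous and $L$-Lipschitz;
- $f'(x_t)\ge\epsilon$ for $0<t<n$;
- $f(x_n)-f(0)\ge Lx_n^2/8$;
- the dip near the origin has depth $\epsilon^2/(2L)\le\Delta$;
- the total descent after $x_n$ is $h/2+m^2/(2L)\le h$.

In particular, $f(0)-\inf f\le\Delta$.

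At $x_1,\dots,x_{n-1}$, use the misleading oracle with value $-\epsilon$. With probability at least $1/2$, the first $n$ answers all equal $-\epsilon$, and then $w_n=x_n$.

On $[x_n,x_n+R]$, return $-m/\omega$ with probability $\omega=m^2/(Dm^2+\sigma^2)$, and $0$ otherwise. This oracle is unbiased and has variance $\rho^2m^2+\sigma^2$. Its $i$th nonzero answer moves the iterate to the right by at most $\eta/\sqrt i$.

By Markov's inequality, with probability at least $1/2$ there are at most $2T\omega$ successes in $T$ trials. The displacement is then at most $2\eta\sqrt{2T\omega}$. This is at most $R$, because $32\eta^2Tm^4\le h^2(Dm^2+\sigma^2)$. Hence, for $T\ge2n$, we have $\mathcal G_T\ge m^2/2$ with probability at least $1/4$. ∎

**Proof of Theorem 4.2(b).** Take $f(x)=e^{\kappa x/2}$. It satisfies (1), since $|e^{\kappa h/2}-1|\le\kappa|h|$ for $\kappa|h|\le1$.

Let $n=\lfloor2\log_2(\kappa/(2\epsilon))\rfloor$. At $x_t=t\eta/\sqrt2$, for $0\le t<n$, use the misleading oracle with value $-2^{t/2}\epsilon$. This is allowed because $2^{t/2}\epsilon\le\kappa/2\le f'(x_t)$.

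As long as these values are returned, $\lambda_t^2=2^{t+1}\epsilon^2$ and $w_{t+1}=x_{t+1}$. Since $1-4/\rho^2\ge e^{-8/\rho^2}\ge e^{-\eta\kappa/10}$,
$$\mathbb E|f'(w_n)|\ge\frac\kappa2\exp\Big(n\eta\kappa\Big(\frac1{\sqrt8}-\frac1{10}\Big)\Big)\ge\frac\kappa2e^{n\eta\kappa/4}\ge\frac\kappa3\Big(\frac\kappa{2\epsilon}\Big)^{\eta\kappa/2}.$$
For $T>n$, we have $\sqrt{T\mathcal G_T}\ge|f'(w_n)|$. ∎

**Proof of Theorem 4.2(c).** Take $f(x)=x^2/2$. At $0$, return $\pm T$ with probability $1/(2T^2)$ each, and $0$ otherwise.

With probability at least $1-e^{-1/(2T)}\ge1/(4T)$, a nonzero answer occurs in the first $T/2$ steps. It moves the iterate to distance at least $\eta/\sqrt2$ from the origin. Each later step multiplies the iterate by a factor in $[1-\eta/T,1]$, and $(1-\eta/T)^T\ge1/2$. Thus $\mathcal G_T\ge\eta^2/16$ on this event. ∎

**Proof of Theorem 5.2.** We slow down one coordinate and let the other climb a staircase. All estimates hold for sufficiently large $T$. Set
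$$h=\eta/\sqrt2,\qquad n=\lfloor\tfrac1{10}\log_2T\rfloor,\qquad\iota=T^{-1/5}.$$

*The function.* Let $\psi(0)=0$. Let $\psi'$ be continuous, constant on each side of $[0,nh]$, and linear between the values
$$\psi'(ih)=-\iota,\qquad\psi'((i+\tfrac12)h)=h/4\qquad(0\le i<n),\qquad\psi'(nh)=0.$$
Then $|\psi'|\le1$, the function $\psi'$ is $1$-Lipschitz, and
$$\eta^2/20\le\psi((i+1)h)-\psi(ih)\le\eta^2/16\qquad(0\le i<n).$$
Define $f(x,y)=\cosh v$, where $v=x+\psi(y)$. The origin is a minimizer, and $\nabla f=(1,\psi'(y))\sinh v$.

A displacement of length $\tau\le1/2$ changes $v$ by at most $\sqrt2\tau$. It therefore changes $\nabla f$ by at most
$$\big(2e^{1/\sqrt2}\cosh v+|\sinh v|\big)\tau\le(5+6|\sinh v|)\tau .$$
This proves (4). At the points $(x,ih)$ with $x\in[\eta/4,\eta]$ and $0\le i\le n$, we have $\eta/4\le\sinh v\le T^{1/20}$.

*The oracle.* At the origin, return $(\pm\sqrt T,0)$ with probability $1/(2T)$ each, and $0$ otherwise.

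At $(x,ih)$ with $x\in[\eta/4,\eta]$ and $0\le i<n$, the first coordinate is exact. The second equals $-2^{i/2}\epsilon$ with probability $\iota\sinh v/(2^{i/2}\epsilon)$, and $0$ otherwise. This probability lies between $\eta T^{-1/4}/(4\epsilon)$ and $1$. The answer is unbiased, and its variance is at most $\epsilon T^{-1/10}\le1$.

*Phase 1.* With probability at least $(1-e^{-1/2})/2>0.19$, the first nonzero answer arrives within $\lceil T/2\rceil$ steps and equals $(-\sqrt T,0)$. Then $x=\eta(1-o(1))$, and the first accumulator is at least $\sqrt T$ from then on.

*Phase 2.* Each step now decreases $x$ by at most $\eta T^{-9/20}$. Hence $x\ge3\eta/4$ during the next $T^{2/5}$ steps. Each nonzero answer in the second coordinate doubles its squared accumulator and increases $y$ by exactly $h$.

The number of trials needed for $n$ successes is dominated by a sum of geometric variables with total mean $\mathcal O(T^{1/4}\ln T)$. So, with conditional probability $1-o(1)$, the coordinate $y$ reaches $nh$ within $T^{2/5}$ steps.

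*Phase 3.* The coordinate $y$ now stays at $nh$. Put $E=e^{\psi(nh)}\ge\frac12T^{\eta^2/200}$. While $x\in[\eta/4,\eta]$, we have $\eta E/4\le\partial_xf\le2E$, and each step decreases $x$ by at most $2\eta E/\sqrt T$.

At least $\sqrt T/(4E)$ iterates before time $T$ therefore lie in this range. Consequently,
$$\mathcal G_T\ge\frac1T\cdot\frac{\sqrt T}{4E}\cdot\frac{\eta^2E^2}{16}\ge\frac{\eta^2}{128}T^{-1/2+\eta^2/200}$$
with probability at least $0.19(1-o(1))\ge1/6$. ∎

## Appendix E. Useful Lemmas

**Lemma E.1 (Garsia, 1973).** Let $x_t\ge0$ be bounded and $\mathcal F_t$-measurable, and let $W\ge0$. If $\mathbb E_t\sum_{i\ge t}x_i\le\mathbb E_tW$ for all $t$, then $[\sum_tx_t]_k\le k[W]_k$ for $k\ge2$.

*Proof.* Let $X_t=\sum_{i\le t}x_i$, $X_{-1}=0$ and $X=X_{T-1}$. Then
$$X^k\le k\sum_tx_tX_t^{k-1}=k\sum_t\big(X_t^{k-1}-X_{t-1}^{k-1}\big)\sum_{i\ge t}x_i .$$
Conditioning gives $\mathbb EX^k\le k\,\mathbb E[X^{k-1}W]$. Apply Hölder's inequality. ∎

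**Lemma E.2 (Burkholder, 1973, Theorem 21.1).** Let $\xi_t$ be $\mathcal F_{t+1}$-measurable with $\mathbb E_t\xi_t=0$. For $k\ge2$, there is a constant $C_k$ depending only on $k$ such that
$$\Big[\max_t\Big|\sum_{i<t}\xi_i\Big|\Big]_k\le C_k\left(\Big[\Big(\sum_t\mathbb E_t\xi_t^2\Big)^{1/2}\Big]_k+\big[\max_t|\xi_t|\big]_k\right).$$

**Lemma E.3 (Moments of a logarithm).** If $Z\ge0$, $\mathbb Ee^Z\le\Omega$ and $\Omega\ge e$, then $[Z]_k\le(k+1)\ln\Omega$ for every integer $k\ge1$.

*Proof.* Markov's inequality gives $\mathbb P(Z>\ln\Omega+x)\le e^{-x}$. Hence $[(Z-\ln\Omega)_+]_k\le(k!)^{1/k}\le k$, and the claim follows from $\ln\Omega\ge1$. ∎
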